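\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Win}{W_{\mathrm{in}}}
\newcommand{\Wout}{W_{\mathrm{out}}}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\nr}{nr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Orth}{Orth}
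\DeclareMathOperator{\Diag}{Diag}

\title{How many steps do spectral gradient updates save\\ in training transformers?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral gradient methods such as Muon often train transformers in fewer steps than SGD or Adam. Davis and Drusvyatskiy attributed this to the low stable rank of activations, by comparing the guarantees for a single step. We prove a separation between complete training runs. A transformer of width $d$ and any fixed depth, with all attention and MLP matrices trainable, is asked to learn $N\asymp d^2/\log d$ random multiple-choice facts. At every batch size $b\le N$, Muon reaches a prescribed cross-entropy in $O(N/b)$ steps. This is optimal, and it is a constant for the largest batches. In contrast, runs that keep weights and activations at their initial scale stay at chance accuracy for $\widetilde\Omega(d)$ steps under SGD with bounded step sizes, and for $\widetilde\Omega(\sqrt d)$ steps under Adam with any nonincreasing schedule ($\widetilde\Omega(d^{1/4})$ with linear warm-up). For positive activations, the bound $\widetilde\Omega(\sqrt d)$ also holds for SGD with arbitrary adaptive step sizes. The lower bounds concern the nonlinear network itself and use no kernel approximation. They follow from a speed limit, in terms of the nuclear and stable ranks of the updates, that applies to every optimizer.
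\end{abstract}

\section{Introduction}
Neural networks are usually trained with stochastic gradient descent (SGD) or with a coordinatewise variant such as \texttt{Adam}~\cite{adam}. Spectral gradient descent (\texttt{SpecGD}~\cite{carlson}) and its momentum version \texttt{Muon}~\cite{muon} instead move each weight matrix along the polar factor of its gradient. In language model pretraining they often need fewer steps, especially at large batch sizes~\cite{shah}.

Davis and Drusvyatskiy~\cite{DD} proposed an explanation based on the nuclear rank of a gradient $G$ and the stable rank of the activation matrix $A$ that feeds it:
\[
\nr(G)=\frac{\|G\|_*^2}{\|G\|_F^2},\qquad \st(A)=\frac{\|A\|_F^2}{\|A\|_{\op}^2}.
\]
The decrease guaranteed by one spectral step is $\nr(G)/\st(A)$ times that guaranteed by one Euclidean step. They proved that $\st(A)$ is bounded in transformers at initialization, and that $\nr(G)$ grows like the dimension $d$ in random feature regression. This suggests a speedup of order $d$. However, the argument compares two guarantees for a single step, and it does not cover \texttt{Adam}. Comparisons of single steps can point the wrong way even on quadratics~\cite{gonon}. This leaves the following question.
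\begin{quote}
\begin{center}
Does low stable rank force complete runs of SGD and \texttt{Adam} on a deep transformer to be longer than those of \texttt{Muon}, and by how much?
\end{center}
\end{quote}

We show that it does, by a factor polynomial in the width, on a factual recall task whose size $N$ is within one logarithm of the number of trainable parameters. Table~\ref{tab} summarizes the results.

The mechanism is a mismatch between two norms. To learn the facts, the weights must travel a distance of about $d$ in \emph{nuclear} norm. To keep the forward pass at its initial scale, each update must have bounded \emph{operator} norm. A spectral update can cover the whole distance under this constraint. The updates of SGD and \texttt{Adam} cannot, because they inherit a large singular value from the activations, and it uses up the operator norm budget.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
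\begin{tabular}{lc}
\hline
Method & Steps at batch size $b\le N$\\
\hline
\texttt{Muon} & $\Theta(N/b)$\\
SGD, bounded step sizes (spectral clipping allowed) & $\widetilde\Theta(N/b+d)$\\
SGD, arbitrary step sizes, fixed momentum & $\widetilde\Omega(N/b+\sqrt d)$\\
SGD, arbitrary step sizes, any momentum & $\widetilde\Omega(N/b+d^{1/4})$\\
\texttt{Adam}, \texttt{AdamW}, \texttt{Lion}, nonincreasing schedule & $\widetilde\Omega(N/b+\sqrt d)$\\
\texttt{Adam}, \texttt{AdamW}, \texttt{Lion}, linear warm-up & $\widetilde\Omega(N/b+d^{1/4})$\\
\hline
\end{tabular}
\caption{Steps needed by a stable run (Definition~\ref{def:stable}) to learn $N\asymp d^2/\log d$ facts. Tildes hide powers of $\log d$. The two rows with arbitrary step sizes assume a positive activation.}
\label{tab}
\end{table}

\subsection{Factual recall in a deep transformer}
Fix the depth $L$, the number of heads $H$, the maximal prompt length $S$ and the number of candidate answers $K\ge2$. Fix a $C^2$ activation $\sigma$ with bounded $\sigma'$ and $\sigma''$ such that
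\[
\EE\sigma(\xi)\ne0\qquad\text{and}\qquad\EE\sigma'(\xi)\ne0,\qquad\text{where }\xi\sim\cN(0,1).
\]
GELU, SiLU and softplus qualify. The first condition is the mean-spike condition of~\cite{DD}. The width $d$ tends to infinity through multiples of $H$. For a constant $\alpha\in(0,1]$, set
\[
N=\lfloor\alpha d^2/\log d\rfloor,\qquad \gamma=d/\sqrt N .
\]

\paragraph{Prompts.} There are $N$ fixed token sequences of length at most $S$. Prompt $i$ contains, at some position, a token called its subject. The $N$ subjects are distinct, and the prompts are otherwise arbitrary. Tokens and positions have independent $\cN(0,I_d)$ embeddings. The input $x_p$ at position $p$ is the sum of its token and position embeddings.

\paragraph{Architecture.} Write $|x|=\|x\|_2/\sqrt d$, and let $\nu(x)=x/|x|$ be RMS normalization. Each of the $L$ blocks has its own six $d\times d$ matrices and performs
\begin{align*}
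\pi^h_{pq}&=\operatorname{softmax}_{q\le p}\Big(\tfrac Hd\langle W_Q^h\nu(x_p),W_K^h\nu(x_q)\rangle\Big),&
y_p&=\Big(\textstyle\sum_{q\le p}\pi^h_{pq}W_V^h\nu(x_q)\Big)_{h=1}^H,\\
x_p&\leftarrow x_p+W_Oy_p,&
x_p&\leftarrow x_p+\Wout\,\sigma(\Win\nu(x_p)).
\end{align*}
The superscript $h$ selects the $h$'th group of $d/H$ rows. The scaling of the attention scores is that of the maximal update parametrization~\cite{mup}. We regard the list $W$ of all $6L$ matrices as one block diagonal matrix, which defines $\|W\|_{\op}$, $\|W\|_F$ and $\|W\|_*$. At the initialization $W_0$, the down-projections $\Wout$ are zero, as in modded-NanoGPT~\cite{nanogpt}. All other matrices have independent $\cN(0,1/d)$ entries.

\paragraph{Loss.} Let $x_i(W)$ be the final residual vector at the last position of prompt $i$, and put $h_i(W)=x_i(W)/\|x_i(W)\|_2$. Fact $i$ has $K$ candidate answers, of which the first is correct. The candidates have output embeddings $u_{ik}\sim\cN(0,I_d)$, independent of each other and of everything else. The logits and the cross-entropy are
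\[
z_{ik}(W)=\langle u_{ik},h_i(W)\rangle,\qquad \ell(z)=\log\sum_{k=1}^Ke^{z_k}-z_1,\qquad \cL(W)=\frac1N\sum_{i=1}^N\ell_i(W),
\]
where $\ell_i(W)=\ell(z_i(W))$. The accuracy $\acc(W)$ is the fraction of facts with $z_{i1}>\max_{k>1}z_{ik}$. Note that $\acc(W)\ge1-\cL(W)/\log2$. The embeddings are frozen.

\paragraph{Training.} Let $G_t$ be the average of $\nabla\ell_i(W_t)$ over a fresh batch of $b$ indices, drawn uniformly with replacement. We consider iterations
\begin{equation}\label{eq:update}
W_{t+1}=\lambda_tW_t-\eta_tD_t,\qquad \eta_t\ge0,\quad\lambda_t\in[0,1],
\end{equation}
where $\lambda_t$ accounts for weight decay. Following the spectral condition of Yang, Simon and Bernstein~\cite{spectralcond}, we ask that nothing explode or vanish during training.

\begin{definition}[Stable weights]\label{def:stable}
For $R\ge4$, let $\cS_R$ consist of the weights with $\|W\|_{\op}\le R$ for which every residual vector $x$, on every prompt, satisfies $|x|\ge1/R$. A run is \emph{$R$-stable} if all its iterates lie in $\cS_R$.
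\end{definition}

The constant $R$ may be arbitrarily large, so a stable run can change every layer by far more than its initial size. Unless stated otherwise, $C,c>0$ denote constants that depend only on $L,H,S,K,\sigma$. ``With high probability'' means with probability tending to one as $d\to\infty$.

\subsection{Spectral updates learn in a constant number of passes}
\texttt{Muon} starts from $M_{-1}=0$ and performs
\[
M_t=\beta M_{t-1}+(1-\beta)G_t,\qquad W_{t+1}=W_t-\eta\Orth(M_t),
\]
with one learning rate for all matrices. We require only
\begin{equation}\label{eq:orth}
\|\Orth(M)\|_{\op}\le1,\qquad\langle M,\Orth(M)\rangle\ge\tfrac12\|M\|_*.
\end{equation}
The polar factor satisfies~\eqref{eq:orth}. So does the output of $O(\log d)$ Newton--Schulz steps $X\leftarrow\frac12(3X-XX^\top X)$, applied to each matrix after Frobenius normalization. Indeed, the singular values stay in $[0,1]$, those above $1/(4d)$ are driven above $2/3$, and the others carry at most a quarter of the nuclear norm.

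\begin{thm}[Convergence of Muon]\label{thm:muon}
For every $\eps\in(0,1)$ there exist $\alpha_0,c_0\in(0,1)$ and $B\ge1$ such that for each $\alpha\le\alpha_0$ the following holds with high probability over the embeddings and $W_0$. Let $1\le b\le N$, $\beta\in[0,1)$ and $\eta>0$ satisfy
\[
1-\beta\le c_0\,b/N\qquad\text{and}\qquad\gamma\eta\le c_0(1-\beta).
\]
Then the run of \texttt{Muon} of length $T=\lfloor B/(\gamma\eta)\rfloor$ is $4$-stable and satisfies $\EE\cL(W_T)\le\eps$, where the expectation is over the batches. With exact gradients, the condition $1-\beta\le c_0b/N$ can be dropped.
\end{thm}

Taking equality in both conditions gives $T=O(N/b)$. With exact gradients and $\beta=0$, we see that \texttt{SpecGD} needs $O(1)$ steps. The rate $N/b$ is optimal for methods that see the candidates only through minibatch gradients. Indeed, $W_T$ is then independent of the candidates of the unsampled facts, so the expected accuracy is at most $1/K+bT/N$.

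\subsection{Low stable rank slows down SGD and Adam}
Our lower bounds rest on a statement that does not refer to any particular algorithm.

\begin{thm}[Speed limit]\label{thm:speed}
There is a constant $C_0$ with the following property. Fix $R\ge4$ and $\eps\in(0,1)$, and set $r_\star=R^{-C_0}\eps^4N/d$. With high probability, every $W\in\cS_R$ with $\acc(W)>1/K+\eps$ satisfies
\[
\|W-\lambda W_0\|_*>r_\star\qquad\text{for all }\lambda\in[0,1].
\]
On this event, every $R$-stable run of~\eqref{eq:update} with $\acc(W_T)>1/K+\eps$ satisfies
\[
\sum_{t<T:\,D_t\ne0}\sqrt{\nr(D_t)\,\st(D_t)}\ \ge\ \frac{r_\star}{2R}\ \asymp\ \frac{d}{\log d}.
\]
\end{thm}

Since $\st\le\nr\le6Ld$, a stable run that learns in $O(1)$ steps must use an update whose nuclear and stable ranks are both $\widetilde\Omega(d)$. In this sense, updates with a spread-out spectrum are necessary. The next theorem gives the consequences for the standard optimizers.

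\begin{thm}[Lower bounds for SGD and Adam]\label{thm:lower}
Fix $\alpha\in(0,1]$, $R\ge4$, $\kappa\ge1$ and $\eps\in(0,\frac14]$, and let $d\le b\le N$. Consider $T$ steps of~\eqref{eq:update}, where $\eta_t$ and $\lambda_t$ may depend on everything except future batches. In each of the following cases, with high probability, either the run is not $R$-stable or $\acc(W_T)\le1/K+\eps$.
\begin{enumerate}
\item[(i)] \textbf{SGD with bounded step sizes.} $D_t=G_t$, $\lambda_t=1$, the step size $\eta_t\le\kappa$ is chosen before batch $t$, and $T\le d/\log^5d$. Each step may be followed by a Euclidean projection onto a closed convex set containing $W_0$.
\item[(ii)] \textbf{SGD with momentum and arbitrary step sizes.} The activation is positive, $D_t=\sum_{s\le t}w_{ts}G_s$ with deterministic coefficients satisfying $w_{tt}=1$ and $\sum_s|w_{ts}|\le\tau$, and $\tau T\le\sqrt d/\log^2d$.
\item[(iii)] \textbf{Adam and sign methods.} $D_0=\sign(G_0)$, all entries of every $D_t$ lie in $[-\kappa,\kappa]$, and
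\[
\sum_{t<T}\eta_t\le\max\{\eta_0,1/d\}\cdot\frac{\sqrt d}{\log^2d}.
\]
\end{enumerate}
Cases (i) and (iii) also hold with exact gradients.
\end{thm}

Case (ii) includes classical and Nesterov momentum, with $\tau=\min\{T,(1-\beta)^{-1}\}$. Case (iii) includes sign descent, \texttt{Lion} and \texttt{AdaGrad}. It also includes bias-corrected \texttt{Adam} and \texttt{AdamW} with zero damping constant and fixed $\beta_1^2<\beta_2<1$, for which Cauchy--Schwarz gives $\kappa=((1-\beta_2)(1-\beta_1^2/\beta_2))^{-1/2}$.

The condition in (iii) yields $T=\widetilde\Omega(\sqrt d)$ for every nonincreasing schedule, and for every schedule of the size $O(1/d)$ prescribed in~\cite{mup}. A linear warm-up followed by any decay has $\eta_t\le(t+1)\eta_0$, which yields $T=\widetilde\Omega(d^{1/4})$.

\subsection{When are spectral updates not needed?}
At small batch sizes the advantage disappears.

\begin{proposition}[SGD with spectral clipping]\label{prop:sgd}
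For every $\eps\in(0,1)$ there are $\alpha_0,B_0>0$ such that for each $\alpha\le\alpha_0$ the following holds with high probability. For every $1\le b\le N$ there exist a step size $\eta\le1$ and a horizon $T=O(N/b+d)$ for which SGD, projected onto $\{W:\|W-W_0\|_{\op}\le B_0/\gamma\}$, is $4$-stable and satisfies $\frac1T\sum_{t<T}\EE\cL(W_t)\le\eps$.
\end{proposition}

Thus Theorem~\ref{thm:lower}(i) is tight up to logarithms, and \texttt{Muon} is faster than this form of SGD by a factor $\widetilde\Theta(1+b/d)$. There is no gain beyond logarithms for $b\lesssim d$. At $b=N$ the gain is $\widetilde\Theta(d)$, as the criterion of~\cite{DD} predicts (Remark~\ref{rem:criterion}).

The results have several limits. The facts are equally frequent, and the softmax runs over $K$ candidates and not over a whole vocabulary. The lower bounds do not cover unstable runs, learning rates that differ between layers by unbounded factors, or \texttt{Adam} with an exponentially increasing schedule. We do not know whether the exponents $1/2$ and $1/4$ are tight. Finally, although the lower bounds allow arbitrary feature learning, our proof of the upper bound keeps \texttt{Muon} close to the linearized network.

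\subsection{Related literature}
\paragraph{Separations for spectral methods.} Ma et al.~\cite{ma} prove end-to-end separations for matrix factorization and linear transformers. Tao et al.~\cite{tao} separate \texttt{Muon} from SGD in the worst case over a class of smooth functions, using constructed hard instances. Closest to our task are the linear associative memories of~\cite{li,kim}. In particular, Kim et al.~\cite{kim} treat Gaussian embeddings, power-law frequencies and a full softmax. They determine the capacity of one step, find a larger critical batch size for \texttt{Muon}, and analyze later steps under a thresholded approximation of the gradient. \texttt{Muon} has also been studied in models of next-token prediction and fact learning~\cite{wu,facts} and in wide networks~\cite{roy}. We know of no earlier separation from SGD or \texttt{Adam} for a nonlinear transformer of arbitrary depth in which all hidden matrices may move by a constant amount.

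\paragraph{Ideas used in the proofs.} The role of the mean spike comes from~\cite{DD}. The observation that ordinary updates are nearly low rank underlies the learning rate scalings in~\cite{mup,spectralcond} and motivated \texttt{Muon}~\cite{muon}. We turn it into lower bounds on training time. Bounding capacity through the distance to a reference point and through low-rank truncation goes back to~\cite{bartlett,arora}. Our comparison point is the classical outer-product memory, as used for transformers in~\cite{nichani}. Memorization with almost no overparameterization was proved for feedforward networks in~\cite{daniely,bombari}. The estimate of the momentum error follows~\cite{cutkosky,pethick,kovalev}.

\paragraph{Organization.} Section~\ref{sec:prelim} collects estimates on the network. Section~\ref{sec:speed} proves the speed limit. Section~\ref{sec:upper} proves Theorem~\ref{thm:muon} and Proposition~\ref{prop:sgd}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. We use standard Gaussian norm bounds and concentration inequalities from~\cite{vershynin}.

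\section{Transformers at initialization and at stable weights}\label{sec:prelim}
Let $a_i(W)$ be the post-activation that enters the last down-projection at the last position of prompt $i$. For a list of matrices $Z$, let $Z^{\out}$ be the component corresponding to this down-projection. Let $J_i(W)$ be the derivative of $h_i$ at $W$, and set
\[
P_i=I-h_ih_i^\top,\qquad\delta_i=\sum_k\partial_k\ell(z_i)\,u_{ik}.
\]
The chain rule gives
\begin{equation}\label{eq:grad}
\nabla\ell_i=J_i^*\delta_i,\qquad(\nabla\ell_i)^{\out}=\frac{P_i\delta_ia_i^\top}{\|x_i\|_2}.
\end{equation}
Recall also that $\|\nabla\ell\|_2\le\sqrt2$ and $0\preceq\nabla^2\ell\preceq I$.

\subsection{The activations at initialization}
The vectors $a_i(W_0)$ have two components of comparable size. One is a common spike, and the other carries the identity of the subject.

\begin{lem}[Mean spike and subject information]\label{lem:init}
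With high probability over the input embeddings and $W_0$, the following hold at $W_0$.
\begin{enumerate}
\item[(a)] $\|W_0\|_{\op}\le3$, and every residual vector satisfies $1\le|x|\le C$.
\item[(b)] $|a_i|\le C$ and $\langle a_i,\one\rangle^2\ge cd^2$ for all $i$.
\item[(c)] There are vectors $\phi_i$, depending only on the input embeddings and $W_0$, such that $\langle\phi_i,a_i\rangle\ge cd$ for all $i$ and $\|\sum_i\phi_i\phi_i^\top\|_{\op}\le CN$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\Gamma\in\R^{m\times d}$, with $m\le d$, have independent $\cN(0,1/d)$ entries. If $v,v',w$ are independent of $\Gamma$ and have Euclidean norms $O(\sqrt d)$, then Bernstein's inequality gives
\begin{equation}\label{eq:gauss}
\langle w,\Gamma v\rangle=o(d),\qquad\langle\Gamma v,\Gamma v'\rangle=\tfrac md\langle v,v'\rangle+o(d),
\end{equation}
with errors $O(\sqrt{d\log d})$, except with probability $d^{-10}$. Similarly, the embeddings used in one prompt have squared norms $d+o(d)$, and distinct ones have inner products $o(d)$. We use $O(d^2)$ estimates of this kind, so all of them hold simultaneously with high probability. So does $\|W_0\|_{\op}\le3$.

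The inputs satisfy $|x|^2=2+o(1)$, and the MLP increments vanish. Each attention output satisfies $|y|\le3\sqrt H$, and the pair $(x,y)$ is independent of the matrix $W_O$ applied next. Hence $|x+W_Oy|^2\ge|x|^2-o(1)$, which proves (a).

Let $\hat x_i$ be the normalized input of the last MLP at the last position of prompt $i$. Conditionally on $\hat x_i$, the vector $\Win\hat x_i$ is standard Gaussian. Thus $\langle a_i,\one\rangle=d\,\EE\sigma(\xi)+o(d)$. Since $\sigma$ is Lipschitz, we also have $|a_i|\le C$. This proves (b).

Let $e_i$ be the embedding of the subject of prompt $i$. Put $\psi_i=W_OW_Ve_i$, using the matrices of the first block. In that block, $\langle\nu(x_q),e_i\rangle$ equals $d/\sqrt2+o(d)$ when position $q$ holds the subject, and is $o(d)$ otherwise. The attention scores are bounded by $9H$ in absolute value, so all attention weights of the last position $p$ are at least $e^{-18H}/S$. By~\eqref{eq:gauss},
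\[
\langle x_p+W_Oy_p,\psi_i\rangle=\langle y_p,W_Ve_i\rangle+o(d)=\frac1H\sum_{h,q}\pi^h_{pq}\langle\nu(x_q),e_i\rangle+o(d)\ge cd.
\]
Each later increment uses a fresh matrix $W_O$, and therefore changes the inner product with $\psi_i$ by $o(d)$. It follows that $\langle\hat x_i,\psi_i\rangle\ge cd$.

Now set $\phi_i=\sign(\EE\sigma'(\xi))\,\Win\psi_i$, using the last block. For a row $w$ of $\Win$, Gaussian integration by parts gives
\[
\EE_w\big[\langle w,\psi_i\rangle\,\sigma(\langle w,\hat x_i\rangle)\big]=\EE\sigma'(\xi)\cdot\langle\hat x_i,\psi_i\rangle/d.
\]
Bernstein's inequality over the $d$ rows yields $\langle\phi_i,a_i\rangle\ge cd$. Finally, the subjects are distinct, so $[e_1,\dots,e_N]$ is a standard Gaussian matrix. Hence $\|[\phi_1,\dots,\phi_N]\|_{\op}\le27\|[e_1,\dots,e_N]\|_{\op}\le C\sqrt N$ with high probability.
\end{proof}

From now on we fix input embeddings and an initialization satisfying Lemma~\ref{lem:init}. The maps $h_i$ and the sets $\cS_R$ are then deterministic. Only the vectors $u_{ik}$ and the batches remain random.

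\subsection{Derivative bounds}
A coordinatewise nonlinearity is not smooth in the RMS norm uniformly in $d$. This causes the factor $\sqrt d$ in part (b) below. The zero initialization removes that factor when we compare with $W_0$.

\begin{lem}[Derivatives of the network]\label{lem:deriv}
For all $R\ge4$, $W,W'\in\cS_R$ and $\|Z\|_{\op}\le1$, the following hold.
\begin{enumerate}
\item[(a)] $\|h_i(W)-h_i(W')\|_2\le R^C\|W-W'\|_{\op}$ and $\|J_i(W)Z\|_2\le R^C$.
\item[(b)] $\|(J_i(W)-J_i(W'))Z\|_2\le R^C\sqrt d\,\|W-W'\|_{\op}$.
\end{enumerate}
Moreover, every $W$ with $\|W-W_0\|_{\op}\le c$ lies in $\cS_4$ and satisfies
\begin{enumerate}
\item[(c)] $\|(J_i(W)-J_i(W_0))Z\|_2\le C\|W-W_0\|_{\op}$.
\end{enumerate}
\end{lem}
\begin{proof}
Equip vectors with the norm $|\cdot|$ and matrices with the operator norm. The map $W\mapsto\nu(x_i(W))=\sqrt d\,h_i(W)$ is composed of a bounded number of elementary operations. These are sums, coordinate projections, matrix-vector and scalar-vector products, inner products divided by $d$, softmax in dimension at most $S$, and the maps $\nu$ and $\sigma$.

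At stable weights, all intermediate values are bounded by $R^C$, and all arguments of $\nu$ have norm at least $1/R$. On such arguments each operation is $R^C$-Lipschitz and has derivative bounded by $R^C$. This proves (a).

The derivative of each operation other than $\sigma$ is also $R^C$-Lipschitz on these arguments. For $\nu$, this can be read from $D\nu(x)=(I-\nu(x)\nu(x)^\top/d)/|x|$. For $\sigma$, we have
\[
\|\Diag(\sigma'(x)-\sigma'(x'))\|_{\op}\le C\sqrt d\,|x-x'|.
\]
By the chain rule, $J_i$ is a sum of boundedly many products of these derivatives. Replacing the factors one at a time gives (b).

If $\|W-W_0\|_{\op}\le c$, induction along the forward pass shows that each residual vector moves by at most $1/2$. Hence $W\in\cS_4$. The output of $\sigma$ is used only as the input of a down-projection. Therefore every product that contains a factor $\Diag(\sigma')$ also contains a factor $\Wout$. Such a product vanishes at $W_0$ and is bounded by $C\|W-W_0\|_{\op}$ at $W$. All other products are $C$-Lipschitz. This proves (c).
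\end{proof}

\subsection{Uniform bounds on the logits}
A perturbation of unit operator norm can change one logit by order $\sqrt d$. On average over the facts the change is much smaller, even when the perturbation depends on the output embeddings. For $z\in\R^{N\times K}$, write $\|z\|_N^2=\frac1N\sum_{i,k}z_{ik}^2$. Constants $C_R$ may depend on $R$.

\begin{lem}[Uniform bounds]\label{lem:uniform}
Fix $R\ge4$ and $B\ge1$. With high probability, the following hold for all $\|Z\|_{\op}\le1$.
\begin{enumerate}
\item[(a)] $\|z(W_0)\|_N\le C$ and $\|Dz(W_0)Z\|_N\le C\gamma$.
\item[(b)] $\|z(W)\|_N+\|Dz(W)Z\|_N\le C_R\gamma\sqrt{\log d}$ for all $W\in\cS_R$.
\item[(c)] $\|(Dz(W)-Dz(W_0))Z\|_N\le CB\sqrt{\log d}$ whenever $\|W-W_0\|_{\op}\le B/\gamma$.
\item[(d)] $\|\sum_{i,k}u_{ik}u_{ik}^\top\|_{\op}\le CN$, and for each $i$ the singular values of $[u_{i1},\dots,u_{iK}]$ lie in $[\sqrt d/2,2\sqrt d]$.
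\end{enumerate}
\end{lem}
\begin{proof}
Part (d) is standard. For deterministic vectors $v_i$ with $\|v_i\|_2\le\rho$, the sum $\sum_{i,k}\langle u_{ik},v_i\rangle^2$ is stochastically dominated by $\rho^2\chi^2_{NK}$. Hence, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:chi}
\frac1N\sum_{i,k}\langle u_{ik},v_i\rangle^2\le\rho^2\Big(2K+\frac{3t}N\Big).
\end{equation}
Taking $v_i=h_i(W_0)$ and $t=N$ gives the first bound in (a). For the second, apply~\eqref{eq:chi} to $v_i=J_i(W_0)Z$ with $t=Cd^2$, as $Z$ ranges over a $\frac12$-net of the unit ball of size at most $5^{6Ld^2}$. Linearity extends the bound to the whole ball.

For (b) and (c), take $d^{-3}$-nets inside the relevant sets of $W$ and $Z$. Their cardinalities have logarithm $O(d^2\log d)$. Apply~\eqref{eq:chi} with $t$ of this order to the vectors
\[
h_i(W),\qquad J_i(W)Z,\qquad(J_i(W)-J_i(W_0))Z.
\]
By Lemma~\ref{lem:deriv} we may take $\rho=1$, $\rho=R^C$ and $\rho=CB/\gamma$, respectively. Here we use that $B/\gamma\to0$. By Lemma~\ref{lem:deriv}(a,b) and part (d), passing to the nearest net point changes each quantity by $O(d^{-2})$.
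\end{proof}

In particular, on this event every $W\in\cS_R$ satisfies
\begin{equation}\label{eq:gradbounds}
\|\nabla\ell_i(W)\|_F\le\|\nabla\ell_i(W)\|_*\le C_R\sqrt d,\qquad\|\nabla\cL(W)\|_*\le C_R\gamma\sqrt{\log d}.
\end{equation}

\section{Nuclear norm and the number of stored facts}\label{sec:speed}
Any fixed $W$ answers at chance level in expectation, because $z_i(W)\sim\cN(0,I_K)$. A small nuclear norm ball does not contain enough distinct networks to do much better.

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
Write $r=r_\star$, which exceeds one for large $d$. Let $\mathcal W$ be the set of $W\in\cS_R$ with $\|W-\lambda W_0\|_*\le r$ for some $\lambda\in[0,1]$. Let $n(s)$ be its covering number in operator norm at scale $s\in(0,2R]$.

\emph{Covering numbers.} Given $W\in\mathcal W$, discard the singular values of $W-\lambda W_0$ that are at most $s/3$. Each resulting block has rank at most $k=\lfloor3r/s\rfloor$ and norm at most $2R$. It can therefore be written as $XY^\top$ with $X,Y\in\R^{d\times k}$, $\|X\|_{\op}\le2R$ and $\|Y\|_{\op}\le1$. Volumetric nets for $X$ and $Y$ give an $(s/3)$-net for such blocks of size at most $(CR/s)^{2kd}$. Rounding $\lambda$ to a grid of spacing $s/9$ costs another $s/3$. Hence
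\[
\log n(s)\le\frac{Crd}s\log\frac{CR}s,\qquad\text{and so}\qquad\int_0^{2R}\sqrt{\log n(s)}\,ds\le C\sqrt{Rrd}.
\]

\emph{Chaining.} Define $\psi:\R^K\to[0,1]$ as a function of the margin $z_1-\max_{k>1}z_k$. It equals one above $0$, equals zero below $-\eps/4$, and is affine in between. Then $\psi$ is $(8/\eps)$-Lipschitz, and $\EE\psi(z_i(W))\le1/K+\eps/4$ for every $W$. Set
\[
X_W=\frac1N\sum_i\big(\psi(z_i(W))-\EE\psi(z_i(W))\big).
\]
The summands are independent. By Lemma~\ref{lem:deriv}(a), the Gaussian vector $z_i(W)-z_i(W')$ has entries of standard deviation at most $R^C\|W-W'\|_{\op}$. Thus the increments are sub-Gaussian:
\[
\|X_W-X_{W'}\|_{\psi_2}\le\Lambda\|W-W'\|_{\op},\qquad\Lambda=\frac{R^C}{\eps\sqrt N}.
\]
For a centered process with such increments, Dudley's inequality~\cite[Theorem 8.1.3]{vershynin} states that $\EE\sup_WX_W\le C\Lambda\int_0^\infty\sqrt{\log n(s)}\,ds$. Consequently,
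\[
\EE\sup_{W\in\mathcal W}\acc(W)\le\frac1K+\frac\eps4+\frac{R^C}\eps\sqrt{\frac{rd}N}\le\frac1K+\frac\eps2,
\]
provided $C_0$ is large enough. Changing the candidates of one fact changes the supremum by at most $1/N$. By the bounded differences inequality, the supremum exceeds $1/K+\eps$ with probability at most $e^{-N\eps^2/2}$. This proves the first claim.

\emph{Trajectories.} Unrolling~\eqref{eq:update} with $\lambda=\prod_{t<T}\lambda_t$ gives the first inequality below, and stability gives the second:
\begin{equation}\label{eq:unroll}
\|W_T-\lambda W_0\|_*\le\sum_{t<T}\eta_t\|D_t\|_*,\qquad\eta_t\|D_t\|_{\op}\le2R.
\end{equation}
Since $\|D\|_*/\|D\|_{\op}=\sqrt{\nr(D)\st(D)}$, the second claim follows.
\end{proof}

\section{Convergence of spectral descent}\label{sec:upper}
We measure displacements in units of $1/\gamma$. Set $\cA=Dz(W_0)/\gamma$, and define the rescaled loss and its convex model
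\[
f(U)=\cL(W_0+U/\gamma),\qquad\tilde f(U)=\frac1N\sum_i\ell\big(z_i(W_0)+(\cA U)_i\big).
\]
The constants $C$ in this section do not depend on $\alpha$ or $B$.

\begin{proposition}[A dimension-free convex model]\label{prop:model}
Fix $\eps_0\in(0,1)$ and $B\ge1$. With high probability, the following hold.
\begin{enumerate}
\item[(a)] $\tilde f(0)\le C$, and for all $U,U'$ we have $\|\nabla\tilde f(U)\|_*\le C$ and $\|\nabla\tilde f(U)-\nabla\tilde f(U')\|_*\le C\|U-U'\|_{\op}$.
\item[(b)] If $\|U\|_{\op}\le B$, then $|f(U)-\tilde f(U)|+\|\nabla f(U)-\nabla\tilde f(U)\|_*\le CB^2\sqrt\alpha$.
\item[(c)] There is a point $U_\star$ with $\tilde f(U_\star)\le\eps_0$ and $\|U_\star\|_{\op}\le B_0$, where $B_0=C/\eps_0\ge1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Lemma~\ref{lem:uniform}(a) gives $\|\cA Z\|_N\le C\|Z\|_{\op}$ and $\|z(W_0)\|_N\le C$. Part (a) follows from the bounds on $\nabla\ell$ and $\nabla^2\ell$.

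For (b), put $W=W_0+U/\gamma$ and $\tilde z=z(W_0)+\cA U$. Since $\sqrt{\log d}/\gamma\le\sqrt\alpha$, Lemma~\ref{lem:uniform}(c) and integration along the segment from $W_0$ to $W$ give
\[
\|(\gamma^{-1}Dz(W)-\cA)Z\|_N\le CB\sqrt\alpha\,\|Z\|_{\op},\qquad\|z(W)-\tilde z\|_N\le CB^2\sqrt\alpha.
\]
This bounds $|f-\tilde f|$. For the gradients, apply Cauchy--Schwarz to the two sums in
\[
\langle\nabla f-\nabla\tilde f,Z\rangle=\frac1N\sum_i\big\langle\nabla\ell(z_i),((\gamma^{-1}Dz(W)-\cA)Z)_i\big\rangle+\frac1N\sum_i\big\langle\nabla\ell(z_i)-\nabla\ell(\tilde z_i),(\cA Z)_i\big\rangle.
\]

For (c), all features are evaluated at $W_0$. Let $Z$ have the single nonzero component
\[
Z^{\out}=\frac1{\sqrt{dN}}\sum_ju_{j1}\phi_j^\top.
\]
The matrix $[\phi_1,\dots,\phi_N]$ has rank at most $d$ and norm at most $C\sqrt N$. By rotation invariance, $\|Z\|_{\op}$ is at most $C/\sqrt d$ times the norm of a standard Gaussian $d\times d$ matrix. Hence $\|Z\|_{\op}\le C$ with high probability. Since $J_iZ=P_iZ^{\out}a_i/\|x_i\|_2$, we have
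\[
(\cA Z)_{ik}=\frac1{d^2|x_i|}\sum_j\langle\phi_j,a_i\rangle\,\langle u_{ik},P_iu_{j1}\rangle.
\]
Let $\mu_i$ be the term with $j=i$ and $k=1$. With high probability $\|P_iu_{i1}\|_2^2\ge d/2$ for all $i$, and then $\mu_i\ge c$ by Lemma~\ref{lem:init}. Let $E_{ik}$ be the sum of the remaining terms. Conditionally on $u_{ik}$, these terms are independent and centered. Therefore
\[
\EE E_{ik}^2\le d^{-3}\sum_j\langle\phi_j,a_i\rangle^2\le CN/d^2=o(1).
\]
By Markov's inequality, $\|E\|_N=o(1)$ with high probability.

Let $\mathbf e$ be the first basis vector of $\R^K$, and let $t\ge1$. If $\|z\|_2\le t/4$, then $\ell(z+t\mathbf e)\le Ke^{-t/2}$. Otherwise $\ell(z+t\mathbf e)\le\log K+2\|z\|_2\le C\|z\|_2^2/t$. In both cases $\ell(z+t\mathbf e)\le C(1+\|z\|_2^2)/t$. Thus, for a large constant $m$,
\[
\tilde f(mZ)\le\frac1N\sum_i\ell\big(z_i(W_0)+m\mu_i\mathbf e\big)+\sqrt2\,m\|E\|_N\le\frac Cm+o(1).
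\]
Taking $U_\star=mZ$ with $m$ a large multiple of $1/\eps_0$ completes the proof.
\end{proof}

\begin{remark}[The one-step criterion on this task]\label{rem:criterion}
Let $A=[a_1,\dots,a_N]$ at $W_0$. Lemma~\ref{lem:init}(b) gives $\st(A)\le C$. It also gives $\|A\|_{\op}^2/(Nd)\asymp1$, so the Euclidean step size of~\cite{DD} is of order one in our normalization. Next, $\tilde f(0)\ge\log K-o(1)$ by the law of large numbers and Jensen's inequality. Convexity and part (c) with $\eps_0=1/2$ then give $\|\nabla\cL(W_0)\|_*\ge c\gamma$. The terms $\nabla\ell_i(W_0)=J_i^*P_i\delta_i$ are independent and centered, so $\EE\|\nabla\cL(W_0)\|_F^2\le Cd/N$. Hence $\nr(\nabla\cL(W_0))/\st(A)$ is of order $d$ in probability.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:muon}]
Take $\eps_0=\eps/4$, and work on the events of Lemma~\ref{lem:uniform} and Proposition~\ref{prop:model}. The constant $B$ is chosen at the end. Define
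\[
\theta=\gamma\eta\le1,\qquad U_t=\gamma(W_t-W_0),\qquad g_t=\nabla\tilde f(U_t),\qquad m_t=M_t/\gamma.
\]
For $t\le T$ we have $\|U_t\|_{\op}\le t\theta\le B$. Since $B/\gamma\to0$, the run is $4$-stable by Lemma~\ref{lem:deriv}.

\emph{Momentum error.} The errors $\zeta_t=G_t/\gamma-\nabla f(U_t)$ are martingale differences. By~\eqref{eq:gradbounds},
\begin{equation}\label{eq:var}
\EE\|\zeta_t\|_F^2\le\frac{Cd}{\gamma^2b}=\frac{CN}{db}.
\end{equation}
Unrolling the momentum gives
\[
m_t-g_t=-\beta^{t+1}g_t+(1-\beta)\sum_{s\le t}\beta^{t-s}\big[(g_s-g_t)+(\nabla f(U_s)-g_s)+\zeta_s\big].
\]
We bound the first two terms in the bracket by Proposition~\ref{prop:model}(a,b). For the last we use the orthogonality of martingale differences and $\|\cdot\|_*\le\sqrt{6Ld}\,\|\cdot\|_F$. The result is
\[
\EE\|m_t-g_t\|_*\le C(\beta^{t+1}+\omega),\qquad\omega:=\frac\theta{1-\beta}+B^2\sqrt\alpha+\sqrt{\frac{(1-\beta)N}b}.
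\]

\emph{Descent.} Smoothness of $\tilde f$ and~\eqref{eq:orth} yield
\[
\tilde f(U_{t+1})\le\tilde f(U_t)-\tfrac\theta2\|g_t\|_*+\tfrac{3\theta}2\|m_t-g_t\|_*+C\theta^2.
\]
By convexity, $\tilde f(U_t)-\eps_0\le\langle g_t,U_t-U_\star\rangle\le(B_0+t\theta)\|g_t\|_*$. Therefore $\Delta_t=\EE\tilde f(U_t)-\eps_0$ satisfies
\[
\Delta_{t+1}\le\Big(1-\frac\theta{2(B_0+t\theta)}\Big)\Delta_t+C\theta(\beta^{t+1}+\omega).
\]
The contraction factors lie in $[0,1]$. Their product over $t<T$ is at most $(B_0/(B_0+T\theta))^{1/2}\le\sqrt{B_0/B}$. The error terms sum to at most $CB\omega$. Passing from $\tilde f$ to $f$, we conclude that
\[
\EE\cL(W_T)\le\frac\eps4+C\sqrt{\frac{B_0}B}+CB\big(c_0+B^2\sqrt\alpha+\sqrt{c_0}\big).
\]
Choose first $B$ large, and then $c_0$ and $\alpha_0$ small. With exact gradients $\zeta_t=0$, and the last term of $\omega$ is absent.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sgd}]
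Apply Proposition~\ref{prop:model} with $\eps_0=\eps/4$ and $B=B_0$. The projection keeps the run in $\cS_4$. If $\alpha$ is small enough, every $\|U\|_{\op}\le B_0$ satisfies
\[
\langle\nabla f(U),U-U_\star\rangle\ge f(U)-\eps/2,\qquad\|\nabla f(U)\|_F\le C.
\]
In the variable $U$, the method is projected SGD on $f$ with step size $\theta=\gamma^2\eta$. Expand $\|U_{t+1}-U_\star\|_F^2$, use nonexpansiveness of the projection and~\eqref{eq:var}, and sum over $t$. Since $\|U_\star\|_F^2\le B_0^2d$, we get
\[
\frac1T\sum_{t<T}\EE f(U_t)\le\frac\eps2+\frac{B_0^2d}{2\theta T}+C\theta\Big(1+\frac N{db}\Big).
\]
It remains to take $\theta=c\eps/(1+N/(db))$ and $T=\lceil2B_0^2d/(\eps\theta)\rceil$.
\end{proof}

\section{Stable rank of Euclidean and coordinatewise updates}\label{sec:lower}
In this section, constants may also depend on $\alpha$, $R$, $\kappa$ and $\eps$. Thus $r_\star\asymp d/\log d$ and $\gamma\sqrt{\log d}\le C\log d$. We show that the mean spike of the activations forces a large singular value on the updates, and then apply the speed limit.

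\subsection{The spike in the minibatch noise}
A well chosen schedule might cancel the spike in the full gradient. It cannot cancel the spike in the noise, which is drawn afresh at each step. For positive activations, this spike is present at all stable weights that still make many errors.

\begin{lem}[The noise spike persists]\label{lem:noise}
Suppose that $\sigma>0$, that $b\ge d$, and that the event of Lemma~\ref{lem:uniform} holds. Fix $W\in\cS_R$ with $\acc(W)\le3/4$, and fix $Y\in\R^{d\times d}$. Then a minibatch gradient $G$ at $W$ satisfies
\[
\|Y+G^{\out}\|_{\op}\ge c\sqrt{d/b}
\]
with probability at least $1-C\log^2d/d$ over the batch.
\end{lem}
\begin{proof}
The preactivation of $a_i$ has RMS norm at most $R$, so at least three quarters of its entries lie in $[-2R,2R]$. Since $\sigma$ is positive and continuous, $\langle a_i,\one\rangle\ge cd$. By~\eqref{eq:grad},
\[
X_i:=\frac{(\nabla\ell_i)^{\out}\one}{\sqrt d}=w_iP_i\delta_i,\qquad\text{where }w_i=\frac{\langle a_i,\one\rangle}{d\,|x_i|}\in[c,C].
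\]
Let $\bar X$ and $\Sigma$ be the mean and covariance of $X_i$ under a uniform index $i$. We have $\|X_i\|_2\le C\sqrt d$ and $\langle h_i,\delta_i\rangle^2\le2\|z_i\|_2^2$. For any unit vector $v$, Lemma~\ref{lem:uniform}(b,d) gives
\[
\frac1N\sum_i\langle v,X_i\rangle^2\le\frac CN\sum_{i,k}\langle v,u_{ik}\rangle^2+C\|z(W)\|_N^2\le C\log^2d.
\]
Hence $\|\Sigma\|_{\op}$ and $\|\bar X\|_2^2$ are at most $C\log^2d$.

If fact $i$ is not answered correctly, then $|\partial_1\ell(z_i)|\ge1/2$, and so $\|\delta_i\|_2\ge\sqrt d/4$ by Lemma~\ref{lem:uniform}(d). At least a quarter of the facts are of this kind. Therefore
\[
\frac1N\sum_i\|P_i\delta_i\|_2^2\ge\frac d{64}-2\|z(W)\|_N^2\ge cd,
\]
and it follows that $\tr\Sigma\asymp d$.

Let $\zeta$ be the batch average of $X_i-\bar X$. Expanding $\|\zeta\|_2^2$ into diagonal and off-diagonal terms gives
\[
\EE\|\zeta\|_2^2=\frac{\tr\Sigma}b,\qquad\operatorname{Var}\|\zeta\|_2^2\le\frac{Cd^2}{b^3}+\frac{2\|\Sigma\|_F^2}{b^2}\le\frac{Cd\log^2d}{b^2}.
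\]
By Chebyshev's inequality, $\|\zeta\|_2^2\ge\tr\Sigma/(2b)$ except with probability $C\log^2d/d$.

Now $(Y+G^{\out})\one/\sqrt d=y+\zeta$ for a fixed vector $y$. Choose a unit vector $v$ whose span contains $y$. By Markov's inequality, $\langle v,\zeta\rangle^2\le\tr\Sigma/(4b)$ except with probability $4\|\Sigma\|_{\op}/\tr\Sigma\le C\log^2d/d$. Outside these two events, projecting onto $v^\perp$ gives
\[
\|y+\zeta\|_2^2\ge\|\zeta\|_2^2-\langle v,\zeta\rangle^2\ge\frac{\tr\Sigma}{4b}\ge\frac{cd}b.\qedhere
\]
\end{proof}

\subsection{The spike survives the entrywise sign}
A $d\times d$ matrix of independent signs has operator norm of order $\sqrt d$. For the sign of the initial gradient, the norm has the largest possible order, $d$.

\begin{lem}[The sign of the gradient has low stable rank]\label{lem:sign}
For every batch size, and also for the exact gradient, $\|\sign(G_0^{\out})\|_{\op}\ge cd$ with high probability.
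\end{lem}
\begin{proof}
Condition on the batch and on the logits $z_{ik}(W_0)=\langle u_{ik},h_i\rangle$. The vectors $P_iu_{ik}$ are independent of these logits. By~\eqref{eq:grad}, $G_0^{\out}$ then has the law of
\[
\Gamma=\sum_ic_iP_ig_ia_i^\top,
\]
where the $g_i$ are independent standard Gaussian vectors and the $c_i\ge0$ are fixed. The $c_i$ are not all zero, since $\nabla\ell$ never vanishes.

Consider first $\Gamma'=\sum_ic_ig_ia_i^\top$. Its rows are independent with law $\cN(0,\Sigma)$, where $\Sigma=\sum_ic_i^2a_ia_i^\top$. Lemma~\ref{lem:init}(b) gives $\one^\top\Sigma\one\ge cd\tr\Sigma$. Define a unit vector $v$ by $v_k=(\Sigma_{kk}/\tr\Sigma)^{1/2}$. A row $y$ satisfies $\sqrt{\Sigma_{kk}}\,\EE[\sign(y_k)y_l]=\sqrt{2/\pi}\,\Sigma_{kl}$. Summing over $k,l$ and applying Cauchy--Schwarz, we obtain
\[
\EE\langle\sign(y),v\rangle^2\ge\frac{\big(\EE[\langle\sign(y),v\rangle\langle y,\one\rangle]\big)^2}{\EE\langle y,\one\rangle^2}=\frac2\pi\cdot\frac{\one^\top\Sigma\one}{\tr\Sigma}\ge cd.
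\]
The $d$ variables $\langle\sign(y),v\rangle^2$, one for each row, are independent and lie in $[0,d]$. By Hoeffding's inequality, $\|\sign(\Gamma')v\|_2^2\ge cd^2$ with high probability.

It remains to compare $\Gamma$ with $\Gamma'$. Their difference $\Gamma'-\Gamma=\sum_ic_i\langle g_i,h_i\rangle h_ia_i^\top$ is independent of $\Gamma$. A column $k$ with $\Sigma_{kk}=0$ vanishes in both matrices. For any other column, set $s_{jk}=(\operatorname{Var}(\Gamma'_{jk}-\Gamma_{jk})/\Sigma_{kk})^{1/2}$. Since the $h_i$ are unit vectors, $\sum_js_{jk}^2=1$, and thus $\sum_js_{jk}\le\sqrt d$.

If $s_{jk}<1$, the signs of $\Gamma_{jk}$ and $\Gamma'_{jk}$ differ with probability $\arcsin(s_{jk})/\pi$. In all cases, they differ with probability at most $s_{jk}$. Hence
\[
\EE\|\sign(\Gamma)-\sign(\Gamma')\|_F^2\le4d^{3/2}=o(d^2),
\]
and Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
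We work on the events of Theorem~\ref{thm:speed} and Lemma~\ref{lem:uniform}, which do not depend on the batches. It suffices to show that, with high probability, a stable run ends within nuclear distance $r_\star$ of $\lambda W_0$ for some $\lambda\in[0,1]$.

\paragraph{Case (i).} Let $V_t=\|W_t-W_0\|_F^2$ if $W_0,\dots,W_t\in\cS_R$, and let $V_t=0$ otherwise. At a stable iterate, \eqref{eq:gradbounds} and $b\ge d$ give
\[
|\langle\nabla\cL(W_t),W_t-W_0\rangle|\le C\log d,\qquad\EE\big[\|G_t\|_F^2\mid W_t\big]\le C\log^2d.
\]
The projection does not increase the distance to $W_0$. Expanding the square therefore yields $\EE V_{t+1}\le\EE V_t+C\log^2d$, and so $\EE V_T\le Cd/\log^3d$. On a stable run, $\|W_T-W_0\|_*^2\le6Ld\,V_T$. The right side has expectation $o(r_\star^2)$, and Markov's inequality finishes this case.

\paragraph{Case (ii).} Suppose that $W_t\in\cS_R$. By~\eqref{eq:gradbounds} and the bounded differences inequality, $\|G_t-\nabla\cL(W_t)\|_F\le C\sqrt{d\log d/b}$ except with conditional probability $1/d$. Since $b\le N$, we have $\gamma\le d/\sqrt b$, and hence
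\begin{equation}\label{eq:nuc}
\|G_t\|_*\le Cd\sqrt{\log d/b}.
\end{equation}
If in addition $\acc(W_t)\le3/4$, apply Lemma~\ref{lem:noise} conditionally on the past, with $Y=\sum_{s<t}w_{ts}G_s^{\out}$. Except with conditional probability $C\log^2d/d$, it gives
\begin{equation}\label{eq:oplower}
\|D_t\|_{\op}\ge c\sqrt{d/b}.
\end{equation}
Since $T\le\sqrt d$, with high probability none of these exceptions occurs.

On this event, consider a stable run. We show by induction that $\acc(W_t)\le1/K+\eps\le3/4$ for all $t\le T$. For $t=0$ this follows from Theorem~\ref{thm:speed}. If it holds up to time $t$, then \eqref{eq:unroll}, \eqref{eq:nuc} and~\eqref{eq:oplower} give, for every $s\le t$,
\[
\eta_s\le C\sqrt{b/d}\qquad\text{and}\qquad\eta_s\|D_s\|_*\le C\tau\sqrt{d\log d}.
\]
Thus, for some $\lambda\in[0,1]$ and all large $d$,
\[
\|W_{t+1}-\lambda W_0\|_*\le C\tau T\sqrt{d\log d}\le\frac{Cd}{\log^{3/2}d}\le r_\star.
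\]
Theorem~\ref{thm:speed} completes the induction.

\paragraph{Case (iii).} By Lemma~\ref{lem:sign} and~\eqref{eq:unroll}, with high probability stability of the first step forces $\eta_0\le C/d$. A $d\times d$ matrix with entries in $[-\kappa,\kappa]$ has nuclear norm at most $\kappa d^{3/2}$. Therefore
\[
\|W_T-\lambda W_0\|_*\le6L\kappa d^{3/2}\sum_{t<T}\eta_t\le\frac{Cd}{\log^2d}\le r_\star
\]
for all large $d$. This completes the proof of Theorem~\ref{thm:lower}.\qed

\end{document}
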